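# Optimal U-Calibration for Continuous Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

U-calibration asks for one sequence of probabilistic forecasts that gives low regret to every agent who acts on it. With $K$ possible outcomes, the optimal expected regret after $T$ rounds is of order $\sqrt{KT}$. For a real outcome and Lipschitz losses, discretizing this result gives only $T^{2/3}$. We show that the optimal order is $\sqrt T$, and that a Bayesian bootstrap with no tuning parameters attains it. The bound extends to unbounded outcomes and is asymptotically optimal, up to a universal constant, for each outcome distribution. On $[0,1]^d$ with $d\ge3$, the same forecaster attains the optimal order $T^{1-1/d}$. It is also optimal up to logarithmic factors over every Besov ball $B^s_{p,q}$ with $s>d/p$, where the regret exponent is $\max\{1/2,\,1-s/d+1/p\}$. This last result shows that not knowing the agent's loss can cost a polynomial factor in $T$.

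## 1 Introduction

A forecast of rainfall, demand or price is typically a distribution on the real line, and it is used by agents whose losses the forecaster does not know. Each agent takes the action that is best under the forecast. Kleinberg et al. (2023) introduced *U-calibration* to formalize the requirement that all such agents have low regret, however the outcomes are generated. They obtained the rate $\sqrt T$ for binary outcomes. Luo et al. (2024) then showed that the optimal expected regret for $K$ outcomes is of order $\sqrt{KT}$.

These results leave the case of a continuous outcome open. Some regularity is needed there, since even a known threshold loss can force linear regret on a continuum. The natural condition is that losses be Lipschitz in the outcome, with no restriction on how they depend on the action. This covers newsvendor costs, quantile losses and the continuous ranked probability score (CRPS).

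Rounding $[0,1]$ to $K$ points gives regret of order $\sqrt{KT}+T/K$, which is $T^{2/3}$ at best. In dimension $d$ it gives $T^{(d+1)/(d+2)}$. We know of no better bound in the literature. In this paper we determine the optimal exponents and show that one forecaster attains all of them.

### 1.1 Summary of Results

**A General Regret Bound.** We bound each agent's regret by a chaining integral in a seminorm defined by her own loss. The forecaster uses no information about the loss, the horizon or the geometry of the outcome space.

**Real Outcomes.** For every real sequence, with empirical distribution function $F_T$, every agent with a 1-Lipschitz loss has regret at most a constant times
$$\int_{\mathbb R}\sqrt{T F_T(x)(1-F_T(x))}\,dx,$$
plus the cost of the first round. This gives the optimal rate $\sqrt T$ on $[0,1]$. The same forecasts have logarithmic regret for the CRPS.

**Multivariate Outcomes.** For Lipschitz losses on $[0,1]^d$, the optimal rate is $T^{1-1/d}$ when $d\ge3$. It is $\sqrt T$ up to a factor $\log T$ when $d=2$.

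**The Cost of an Unknown Loss.** We prove a lower bound that exploits the forecaster's ignorance of the loss, and we use it to find the optimal exponent for Besov classes. For the Sobolev ball $H^s$ with $d/2<s<d$, the rate is $T^{3/2-s/d}$ up to logarithms. Each of these agents could achieve $\sqrt T$ on her own.

### 1.2 Other Related Work

Frongillo et al. (2026) and the recent preprint arXiv:2612.25866 study forecasters that adapt to the difficulty of each proper loss. Both consider finitely many outcomes. Gopalan et al. (2024) and Lu et al. (2025) treat real and vector outcomes by predicting the means of a finite basis that approximates a given loss class. Their goals are omniprediction and swap regret. The calibration algorithms of Peng (2025) and Fishelson et al. (2025) also control downstream regret and apply in high dimension, but their guarantees need a horizon exponential in a power of the inverse accuracy.

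We claim no novelty for the forecaster itself. It is a variant of the Bayesian bootstrap (Rubin, 1981), and on a finite outcome space it is Dirichlet sampling around the observed counts. It makes each agent follow a perturbed leader (Kalai and Vempala, 2005). Random reweighting of past rounds was used for the experts problem by van Erven et al. (2014).

Our analysis starts from the smoothed potential of Abernethy et al. (2014). The new step is a chaining inequality for its second differences. The resulting complexity measure is related to the eluder dimension (Russo and Van Roy, 2013). Our lower bound uses outcomes at several time scales, as do the swap regret lower bounds of Dagan et al. (2024) and Peng and Rubinstein (2024).

## 2 Notation

For a function $f$ and a signed measure $v$ on the outcome space $\mathcal Y$, write $\langle f,v\rangle=\int f\,dv$. The point mass at $y$ is $\delta_y$, and the Euclidean norm is $\|\cdot\|$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. Throughout, $T\ge2$.

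An *agent* consists of an action set $A$, measurable losses $\ell_a:\mathcal Y\to\mathbb R$ for $a\in A$, and a best response rule
$$a(P)\in\arg\min_{a\in A}\langle\ell_a,P\rangle .$$
Ties may be broken by any fixed measurable rule. A proper scoring rule is the special case in which the actions are distributions.

In round $t$, a *forecaster* sees $y_1,\dots,y_{t-1}$ and issues a possibly random probability measure $P_t$. For a fixed outcome sequence, the agent's regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\mathbb E\,\ell_{a(P_t)}(y_t)-\inf_{a\in A}\sum_{t=1}^T\ell_a(y_t).$$
For a class $\mathcal F$ of functions on $\mathcal Y$, define
$$U_T(\mathcal F)=\inf_{\text{forecasters}}\ \sup_{\text{agents with all }\ell_a\in\mathcal F}\ \sup_{y_1,\dots,y_T}\mathrm{Reg}_T .$$
The supremum over agents is outside the expectation. This criterion is also called pseudo U-calibration, and it is the one for which the rate $\sqrt{KT}$ was established.

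Each agent defines a seminorm on finitely supported signed measures and a pseudometric on outcomes:
$$\|v\|_\ell=\sup_{a,b\in A}\langle\ell_a-\ell_b,v\rangle,\qquad d_\ell(y,y')=\|\delta_y-\delta_{y'}\|_\ell .$$
Given the outcome sequence and $w\in\mathbb R^n$, we write $[w]=\sum_{s=1}^n w_s\delta_{y_s}$.

### 2.1 Outline

Section 3.1 defines the forecaster and states the general bound. Section 3.2 treats Lipschitz and Hölder losses. Section 3.3 gives the lower bound for unknown losses and the rates for Besov classes. Section 4 lists what remains open. All proofs are in the Appendix.

## 3 Theory

### 3.1 General Result for the Bootstrap Forecaster

Fix any $y_0\in\mathcal Y$ and set $P_1=\delta_{y_0}$. In round $t\ge2$, draw fresh independent weights $W_1,\dots,W_{t-1}$ from the Gamma distribution with shape $3$ and scale $1$. Issue the forecast
$$P_t=\frac{\sum_{s<t}W_s\delta_{y_s}}{\sum_{s<t}W_s}.\tag{1}$$
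Shape $3$ is chosen because it gives the weights finite Fisher information for location.

The regret depends on how well each outcome can be reproduced from its predecessors using small coefficients. For $\varepsilon>0$, define
$$\rho_t(\varepsilon)=1\wedge\min\big\{\|w\|:\ w\in\mathbb R^{t-1},\ \|\delta_{y_t}-[w]\|_\ell\le\varepsilon\big\},$$
where the minimum of the empty set is $\infty$. The coefficients may be negative.

**Theorem 1.** *For every outcome sequence and every agent with $B:=\max_t\|\delta_{y_t}\|_\ell<\infty$, the forecaster (1) satisfies*
$$\mathrm{Reg}_T\le26\int_0^B\sum_{t=1}^T\rho_t(\varepsilon)\,d\varepsilon .$$

Averaging over nearby past outcomes gives the following consequence.

**Corollary 1.** *Let $N(\varepsilon)$ be the smallest number of sets of $d_\ell$-diameter at most $\varepsilon$ that partition $\{y_1,\dots,y_T\}$. Under the conditions of Theorem 1,*
$$\mathrm{Reg}_T\le52\sqrt T\int_0^B\sqrt{N(\varepsilon)}\,d\varepsilon .$$

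With $K$ outcomes, Corollary 1 recovers the rate $\sqrt{KT}$. In general it has the form of the classical covering bound for the Wasserstein error of an i.i.d. sample, which goes back to Dudley (1969). Here the sequence is arbitrary, and the bound holds for each agent in her own pseudometric.

The weights are redrawn in every round, so the conditional law of $P_t$ given the history depends only on past outcomes. All our upper bounds therefore also hold in expectation against an adversary who observes past forecasts.

### 3.2 Regret Bounds for the Lipschitz Case

#### 3.2.1 Real Outcomes

Let $\mathcal Y=\mathbb R$, and call an agent *Lipschitz* if every $\ell_a$ is 1-Lipschitz. Let $F_n$ be the empirical distribution function of $y_1,\dots,y_n$. For a distribution function $F$, set
$$J(F)=\int_{\mathbb R}\sqrt{F(x)(1-F(x))}\,dx .$$

**Theorem 2.**

*(a) There is a universal constant $C$ such that, for every real sequence and every Lipschitz agent, the forecaster (1) satisfies*
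$$\mathrm{Reg}_T\le2|y_1-y_0|+C\sqrt T\,J(F_T).$$

*(b) Let the outcomes be i.i.d. from a distribution $F$ with finite mean. Any forecasters, even ones that know $F$ and $T$, satisfy*
$$\liminf_{T\to\infty}\ \frac1{\sqrt T}\sup_{\text{Lipschitz agents}}\mathbb E\,\mathrm{Reg}_T\ \ge\ \sqrt{2/\pi}\;J(F).$$

On $[0,1]$ we have $J(F_T)\le1/2$, so the regret is $O(\sqrt T)$. For i.i.d. outcomes, Jensen's inequality gives $\mathbb EJ(F_T)\le J(F)$. Parts (a) and (b) thus match up to a universal constant for every $F$ with $J(F)<\infty$.

The functional $J$ is known to govern the Wasserstein convergence of empirical measures on the line (del Barrio et al., 1999; Bobkov and Ledoux, 2019). In part (a), each threshold $x$ contributes the square-root fluctuation of the binary sequence $1\{y_t\le x\}$. In particular, one outlier at distance $D$ from the other outcomes adds only $O(D)$ to the bound.

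This protection is compatible with a fast rate for the CRPS, whose loss is $\ell_F(y)=\int(F(x)-1\{y\le x\})^2dx$.

**Proposition 1.** *If $y_0,\dots,y_T$ lie in an interval of length $R$, then the CRPS regret of (1) is at most $R(1+2\log T)$.*

#### 3.2.2 Multivariate Outcomes

For $0<\alpha\le1$, let $\mathcal H_\alpha$ consist of the functions on $[0,1]^d$ that satisfy $|f(y)-f(y')|\le\|y-y'\|_\infty^\alpha$.

**Corollary 2.** *With constants depending only on $\alpha$ and $d$,*
$$U_T(\mathcal H_\alpha)\asymp\begin{cases}\sqrt T,&\alpha>d/2,\\ T^{1-\alpha/d},&\alpha<d/2.\end{cases}$$
*If $\alpha=d/2$, then $\sqrt T\lesssim U_T(\mathcal H_\alpha)\lesssim\sqrt T\log T$. The forecaster (1) attains all the upper bounds.*

The lower bounds in Corollary 2 hold even if the forecaster is told the loss. For these classes with $\alpha\ne d/2$, serving all agents at once therefore costs only a constant factor in worst-case regret.

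### 3.3 Regret Bounds for the General Case

#### 3.3.1 General Lower Bound

For other classes, ignorance of the loss is costly. The next result needs only that the class contain many separate bumps. It does not need their sum to belong to the class.

**Theorem 3.** *Let $H=1+\lceil\log_2T\rceil$ and $K\ge9TH^2$. Let $\psi_1,\dots,\psi_K:\mathcal Y\to[0,1]$ be measurable functions with disjoint supports, each attaining the value $1$. For every forecaster, there are an outcome sequence and an agent with $T+1$ actions such that*
$$\mathrm{Reg}_T\ge\frac{T}{4H^2}.$$
*Each loss of this agent has the form $c+H^{-1}\sum_{k\in S}\psi_k$, with $c\in[0,1]$ and $|S|\le H$.*

#### 3.3.2 Besov and Sobolev Losses

We use two properties of a class $\mathcal F$ of functions on $[0,1]^d$.

**Assumption 1.** There are $\alpha,c_0,C_0>0$ and an integer $k_0$ for which the following hold.

1. Every $f\in\mathcal F$ satisfies $|f|\le C_0$. On each axis-parallel subcube of side $r$, it is uniformly within $C_0r^\alpha$ of a polynomial of degree at most $k_0$.
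2. The class $\mathcal F$ is convex and symmetric. It contains the constant $c_0$ and the functions $c_0r^\alpha\psi((\cdot-z)/r)$ for all $r\in(0,1]$ and $z\in[0,1]^d$. Here $\psi:\mathbb R^d\to[0,1]$ is a fixed smooth function supported in $(-1/2,1/2)^d$, with $\psi(0)=1$.

For $1\le p,q\le\infty$ and $s>d/p$, the unit ball of $B^s_{p,q}([0,1]^d)$ satisfies Assumption 1 with $\alpha=s-d/p$. The first property follows from the embedding $B^s_{p,q}\subset B^{\alpha}_{\infty,\infty}$ and Whitney's polynomial approximation theorem. The second follows from the dilation bound $\|\psi((\cdot-z)/r)\|_{B^s_{p,q}}\lesssim r^{d/p-s}$ for $r\le1$. See Triebel (1983) for the embedding and the dilation bound.

**Corollary 3.** *Under Assumption 1, with constants independent of $T$,*
$$\begin{aligned}
&U_T(\mathcal F)\asymp\sqrt T&&\text{if }\alpha>d/2,\\
\sqrt T\lesssim\ &U_T(\mathcal F)\lesssim\sqrt T\log^2T&&\text{if }\alpha=d/2,\\
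T^{1-\alpha/d}/\log^3T\lesssim\ &U_T(\mathcal F)\lesssim T^{1-\alpha/d}\log T&&\text{if }\alpha<d/2.
\end{aligned}$$
*The forecaster (1) attains all the upper bounds.*

Consider $H^s=B^s_{2,2}$ with $s>d/2$. This is a Hilbert space with uniformly bounded point evaluations. An agent with finitely many losses in its unit ball can run online gradient descent on their convex hull (Zinkevich, 2003) and randomize over actions. Her regret is then $O(\sqrt T)$, uniformly in the number of actions. Corollary 3 shows that a shared forecast can match this rate when $s>d$ and cannot when $s<d$.

## 4 Conclusion

The optimal U-calibration rate for Lipschitz losses of a bounded real outcome is $\sqrt T$, the same as for a binary outcome. Randomly reweighting past observations attains this rate, and it attains the optimal exponent for every Besov ball with $s>d/p$.

Logarithmic gaps remain at the critical smoothness $\alpha=d/2$, which includes Lipschitz losses in the plane, and in the last case of Corollary 3. Our upper bounds control the expected regret of each agent. We do not address the stronger criterion in which the agent is chosen after the random forecasts have been observed.

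## Appendix A. Proofs

The auxiliary Lemmas 3–5 are stated and proved in Section A.8.

### A.1 Proof of Theorem 1

For a fixed sequence, the regret depends only on the marginal laws of the forecasts. We may therefore use the same weights $W_1,\dots,W_T$ in all rounds. They satisfy $\mathbb EW_s=3$ and $\mathbb EW_s^2=12$. Set
$$G_t=\sum_{s\le t}W_s\delta_{y_s},\qquad G_0=0,\qquad a_t=a(P_t).$$

For signed measures $x$ supported on $\{y_1,\dots,y_T\}$, define
$$V(x)=\inf_{a\in A}\langle\ell_a,x\rangle .$$
This function is concave. Since $B<\infty$, it is also finite and Lipschitz. For all $x$ and $v$,
$$\inf_a\langle\ell_a,v\rangle\le V(x+v)-V(x)\le\sup_a\langle\ell_a,v\rangle .$$
Writing $\operatorname{osc}$ for supremum minus infimum, we obtain
$$\operatorname{osc}_x\{V(x+v)-V(x)\}\le\|v\|_\ell.\tag{2}$$
Finally, define
$$D_t(v)=\mathbb E\big[V(G_{t-1})+\langle\ell_{a_t},v\rangle-V(G_{t-1}+v)\big].$$

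**Lemma 1.** *Each $D_t$ is convex and nonnegative, and*
$$3\,\mathrm{Reg}_T\le\sum_{t=1}^T\mathbb E\,D_t(W_t\delta_{y_t}).$$

*Proof.* Convexity follows from the concavity of $V$. We have $V(G_{t-1})=\langle\ell_{a_t},G_{t-1}\rangle$, including when $t=1$. Together with $V(G_{t-1}+v)\le\langle\ell_{a_t},G_{t-1}+v\rangle$, this gives nonnegativity.

Since $W_t$ is independent of the earlier weights,
$$\mathbb ED_t(W_t\delta_{y_t})=\mathbb EV(G_{t-1})+3\,\mathbb E\ell_{a_t}(y_t)-\mathbb EV(G_t).$$
Sum over $t$ and use $\mathbb EV(G_T)\le V(\mathbb EG_T)=3\inf_a\sum_t\ell_a(y_t)$. ∎

**Lemma 2 (Chaining for second differences).** *Let $\|v\|_\ell\le b$, and let $\rho:(0,b]\to[0,1]$ be nonincreasing. Suppose that whenever $\rho(\varepsilon)<1$, some $w\in\mathbb R^{t-1}$ satisfies $\|w\|\le\rho(\varepsilon)$ and $\|v-[w]\|_\ell\le\varepsilon$. Then, for all $h>0$,*
$$D_t(hv)\le(2h+6h^2)\int_0^b\rho(\varepsilon)\,d\varepsilon .$$

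*Proof.* If $b=0$, then $D_t(hv)=0$, so assume $b>0$. Put $\varepsilon_j=b2^{-j}$. Take $k\ge0$ such that $\rho(\varepsilon_j)<1$ for $1\le j\le k$. Set $w^0=0$, and for $1\le j\le k$ let $w^j$ be the vector supplied at scale $\varepsilon_j$.

Let $\tau_uf(x)=f(x+u)$, and define the commuting operators
$$A_j=\tau_{hv}-\tau_{h[w^j]},\qquad0\le j\le k.$$
By (2), $\operatorname{osc}(A_jV)\le h\varepsilon_j$. Since $D_t(-hv)\ge0$,
$$D_t(hv)\le D_t(hv)+D_t(-hv)=-\mathbb E\,(A_0^2V)(G_{t-1}-hv).\tag{3}$$
Telescoping and factoring each difference of squares gives
$$A_0^2=A_k^2+\sum_{j=0}^{k-1}\big(\tau_{h[w^{j+1}]}-\tau_{h[w^j]}\big)(A_j+A_{j+1}).\tag{4}$$

Every value of $A_k^2V$ is a difference of two values of $A_kV$. Hence $|A_k^2V|\le h\varepsilon_k$.

For the $j$th summand, let $f_j=(A_j+A_{j+1})V$. Its oscillation is at most $h(\varepsilon_j+\varepsilon_{j+1})=3h\varepsilon_{j+1}$. With $W=(W_1,\dots,W_{t-1})$, the contribution of this summand to (3) has absolute value
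$$\big|\mathbb Ef_j([W+hw^{j+1}]-hv)-\mathbb Ef_j([W+hw^j]-hv)\big|.$$
By Lemma 3, the laws of the two shifted weight vectors are within total variation distance
$$\tfrac h2\|w^{j+1}-w^j\|\le h\rho(\varepsilon_{j+1}).$$
The contribution is thus at most $3h^2\varepsilon_{j+1}\rho(\varepsilon_{j+1})$. Monotonicity gives $\varepsilon_j\rho(\varepsilon_j)\le2\int_{\varepsilon_{j+1}}^{\varepsilon_j}\rho$, so
$$D_t(hv)\le h\varepsilon_k+3h^2\sum_{j=1}^k\varepsilon_j\rho(\varepsilon_j)\le h\varepsilon_k+6h^2\int_0^b\rho .$$

If every $k$ is admissible, let $k\to\infty$. Otherwise take the largest admissible $k$. Then $\rho=1$ on $(0,\varepsilon_{k+1}]$, and so $\varepsilon_k=2\varepsilon_{k+1}\le2\int_0^b\rho$. ∎

To prove the theorem, apply Lemma 2 with $v=\delta_{y_t}$, $b=B$, $\rho=\rho_t$ and $h=W_t$. Since $\mathbb E(2W_t+6W_t^2)=78$, Lemma 1 gives the constant $26$. ∎

### A.2 Proof of Corollary 1

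Fix a partition attaining $N(\varepsilon)$. Suppose round $t$ is the $i$th visit to its part, with $i\ge2$. Uniform weights on the earlier visits show that $\rho_t(\varepsilon)\le(i-1)^{-1/2}$. For every $n\ge1$,
$$1+\sum_{i=2}^n(i-1)^{-1/2}\le2\sqrt n.\tag{5}$$
Summing over parts and applying Cauchy–Schwarz gives $\sum_t\rho_t(\varepsilon)\le2\sqrt{TN(\varepsilon)}$. The claim follows from Theorem 1. ∎

### A.3 Proof of Theorem 2

**Part (a).** Restrict the action set as in Lemma 4, so that $B<\infty$ and Lemmas 1 and 2 apply. Define
$$m(x)=T\min\{F_T(x),1-F_T(x)\},\qquad I=\int_{\mathbb R}\sqrt{m(x)}\,dx .$$
Then $I\le\sqrt{2T}\,J(F_T)$.

The action $a_1$ is optimal at $y_0$, so $\mathbb ED_1(W_1\delta_{y_1})\le6|y_1-y_0|$. By Lemma 1, it remains to show that the other rounds contribute $O(I)$.

Fix $t\ge2$. Put $n=t-1$ and $\mu_n=n^{-1}\sum_{s\le n}\delta_{y_s}$. By convexity,
$$D_t(h\delta_{y_t})\le\tfrac12D_t(2h\mu_n)+\tfrac12D_t\big(2h(\delta_{y_t}-\mu_n)\big).\tag{6}$$

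*Step 1: the first term of (6).* For $w\in(0,\infty)^n$, let $P^w=[w]/\sum_sw_s$, and let $F^w$ be its distribution function. Define
$$\chi(w)=\langle\ell_{a(P^w)}-\ell_{a(\mu_n)},\mu_n\rangle\ge0.$$
The integrand is 2-Lipschitz and has nonpositive mean under $P^w$. Therefore
$$\chi(w)\le2\int|F^w(x)-F_n(x)|\,dx .$$
For each $x$, the variable $F^W(x)$ has a possibly degenerate Beta distribution, with
$$\mathbb EF^W(x)=F_n(x),\qquad\operatorname{Var}F^W(x)=\frac{F_n(x)(1-F_n(x))}{3n+1}.\tag{7}$$
Since $F_n(x)(1-F_n(x))\le m(x)/n$, Minkowski's inequality gives $(\mathbb E\chi(W)^2)^{1/2}\le2I/n$.

Let $W'=W+(h/n)\mathbf 1$ and $a'=a(P^{W'})$, so that $[W']=G_n+h\mu_n$. We have $V(G_n)\le\langle\ell_{a'},G_n\rangle$ and $V([W'])=\langle\ell_{a'},[W']\rangle$. It follows that
$$D_t(h\mu_n)\le h\,\mathbb E\langle\ell_{a_t}-\ell_{a'},\mu_n\rangle=h\,\mathbb E[\chi(W)-\chi(W')].$$
The shift has Euclidean norm $h/\sqrt n$, so Lemma 3 gives
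$$D_t(h\mu_n)\le2h^2I\,n^{-3/2}.$$
Summing over $n$, the first terms of (6) contribute $O(I)$ in expectation.

*Step 2: the second term of (6).* Define
$$b_t=\frac1n\sum_{s\le n}|y_s-y_t|,\qquad n_t(r)=\#\{s\le n:|y_s-y_t|\le r\}.$$
The measure $v=\delta_{y_t}-\mu_n$ satisfies $\|v\|_\ell\le2b_t$. If $n_t(r)\ge1$, take
$$w_s=\frac{1\{|y_s-y_t|\le r\}}{n_t(r)}-\frac1n .$$
Then $\|w\|^2\le1/n_t(r)$ and $\|v-[w]\|_\ell\le2r$. Lemma 2 therefore applies with $\rho(2r)=(1\vee n_t(r))^{-1/2}$. The total expected contribution of the second terms is at most a constant times
$$\int_0^\infty S(r)\,dr,\qquad\text{where}\quad S(r)=\sum_{t\ge2:\ b_t>r}(1\vee n_t(r))^{-1/2}.$$

*Step 3: bounding the integral.* Translate the outcomes so that $0$ is a median of $y_1,\dots,y_T$. For $x>0$, let $M(x)=\#\{t:|y_t|>x\}$. Then $M(x)\le m(x)+m(-x)$, and hence
$$\int_0^\infty\sqrt{M(x)}\,dx\le I.$$
By (5), any $k$ rounds whose outcomes lie in one interval of length $r$ contribute at most $2\sqrt k$ to $S(r)$.

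First consider rounds with $|y_t|>r/4$. For $i\ge0$, the shell $2^{i-2}r<|y|\le2^{i-1}r$ is covered by $2^{i+1}$ intervals of length $r$. It contains the outcomes of at most $M(2^{i-2}r)$ rounds. By Cauchy–Schwarz, these rounds contribute to $\int S$ at most
$$\sum_{i\ge0}\int_0^\infty2\sqrt{2^{i+1}M(2^{i-2}r)}\,dr\le8\sqrt2\,I\sum_{i\ge0}2^{-i/2}\lesssim I.$$

Next consider rounds with $|y_t|\le r/4$ and $b_t>r$. Their outcomes lie in one interval of length $r$. For each of them, with $n=t-1$,
$$\frac{3r}4<\frac1n\sum_{s\le n}|y_s|\le z_n,\qquad\text{where}\quad z_n=\int_0^\infty\min\{M(x)/n,1\}\,dx .$$
Their number is thus at most $k(r)=\#\{n\ge1:z_n>3r/4\}$. Since $z_n$ is nonincreasing, their contribution to $S(r)$ is at most
$$2\sqrt{k(r)}\le2\sum_{n\ge1}n^{-1/2}1\{z_n>3r/4\}.$$
For every integer $M\ge0$, we have $\sum_{n\ge1}n^{-1/2}\min\{M/n,1\}\le4\sqrt M$. Integrating the last display over $r$ therefore gives
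$$\frac83\sum_{n\ge1}n^{-1/2}z_n\le\frac{32}3I .$$
This proves part (a).

**Part (b).** Let $\mu$ be the law with distribution function $F$. Consider the bounded, piecewise linear, 1-Lipschitz functions with finitely many knots, all with rational coordinates. Enumerate them as $f_1=0,f_2,\dots$. Integration by parts and approximation of the derivative give
$$\sup_k\langle f_k,\mu-\mu_T\rangle=\int|F_T(x)-F(x)|\,dx .$$

Consider the agent with losses $f_k-\langle f_k,\mu\rangle$ for $k\le K$. Her action in round $t$ is independent of $y_t$, so her expected cumulative loss is zero. Her expected regret is therefore $T\,\mathbb E\max_{k\le K}\langle f_k,\mu-\mu_T\rangle$. Letting $K\to\infty$, monotone convergence yields
$$\sup_{\text{Lipschitz agents}}\mathbb E\,\mathrm{Reg}_T\ge T\int\mathbb E|F_T(x)-F(x)|\,dx .$$
For each $x$, the central limit theorem and the bounded second moments give
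$$\sqrt T\,\mathbb E|F_T(x)-F(x)|\longrightarrow\sqrt{(2/\pi)F(x)(1-F(x))}.$$
Fatou's lemma completes the proof. ∎

### A.4 Proof of Proposition 1

The CRPS separates into one least squares problem for each threshold, as in Lemma 1 of Madrid Padilla et al. (2025). Thus the best response to $P_t$ is its distribution function, and the best fixed action is $F_T$.

Fix $x$ and put $\xi_t=1\{y_t\le x\}$. By (7), the expected loss at this threshold in round $t\ge2$ is at most
$$(\xi_t-F_{t-1}(x))^2+\frac1{4(3t-2)}.$$
The usual update formula for a sum of squares gives
$$\sum_{t=1}^T(\xi_t-F_T(x))^2=\sum_{t=2}^T\Big(1-\frac1t\Big)(\xi_t-F_{t-1}(x))^2.$$
The regret at threshold $x$ is therefore at most $1+\sum_{t=2}^T2/t\le1+2\log T$. It vanishes outside the interval containing $y_0,\dots,y_T$. Integrating over $x$ proves the claim. ∎

### A.5 Proof of Corollary 2

We have $d_\ell(y,y')\le2\|y-y'\|_\infty^\alpha$. By Lemma 4, we may assume $B\le2$. Moreover, $N(\varepsilon)\le\min\{T,C\varepsilon^{-d/\alpha}\}$ for $\varepsilon\le2$. Corollary 1 then gives
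$$\mathrm{Reg}_T\lesssim T^{1-\alpha/d}+\sqrt T\int_{T^{-\alpha/d}}^2\varepsilon^{-d/(2\alpha)}\,d\varepsilon ,$$
which yields the three upper bounds.

For the lower bounds, take an even number $M\le T$ of points at pairwise distance at least $r$. Any assignment of the values $\pm r^\alpha/2$ to these points extends to a member of $\mathcal H_\alpha$, through the formula
$$y\mapsto\min_z\{f(z)+\|y-z\|_\infty^\alpha\},$$
where $z$ ranges over the chosen points. Lemma 5 gives $U_T(\mathcal H_\alpha)\gtrsim r^\alpha\sqrt{MT}$. The choice $M=2$, $r=1$ gives $\sqrt T$. A grid with $M\asymp T$ and $r\asymp T^{-1/d}$ gives $T^{1-\alpha/d}$. ∎

### A.6 Proof of Theorem 3

We construct a random agent and a random sequence, independently of the forecaster's randomness. Choose points $z_k$ with $\psi_k(z_k)=1$.

*The agent.* Let $\mathcal D$ be the family of dyadic subintervals of $\{1,\dots,2^{H-1}\}$. Then $|\mathcal D|<4T\le K$, and every round belongs to exactly $H$ members of $\mathcal D$.

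For $s\le T$, let $\mathcal C(s)$ consist of the maximal dyadic intervals contained in $\{s,\dots,2^{H-1}\}$. These partition that set and have distinct lengths, so $|\mathcal C(s)|\le H$. Set $\mathcal C(T+1)=\emptyset$.

Let $\pi:\mathcal D\to\{1,\dots,K\}$ be a uniformly random injection, and put $\eta=1/(4TH^2)$. The agent has losses
$$\ell_s=(s-1)\eta+\frac1H\sum_{I\in\mathcal C(s)}\psi_{\pi(I)},\qquad s=1,\dots,T+1,$$
and breaks ties toward the smallest index. Write $a_t=a(P_t)$.

*The sequence.* Independently across rounds and of $\pi$, choose $I_t$ uniformly among the $H$ dyadic intervals containing $t$. Set $y_t=z_{\pi(I_t)}$.

*The agent often chooses $a_t\le t$.* No interval in $\mathcal C(t)$ contains a round before $t$, so none of them is among $I_1,\dots,I_{t-1}$. Condition on $(I_s,\pi(I_s))_{s<t}$ and on the forecaster's randomness. This determines $P_t$. For each $I\in\mathcal C(t)$, the label $\pi(I)$ is conditionally uniform on a set of at least $K-T$ labels. Since $\sum_k\langle\psi_k,P_t\rangle\le1$,
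$$\mathbb E\Big[\frac1H\sum_{I\in\mathcal C(t)}\langle\psi_{\pi(I)},P_t\rangle\Big]\le\frac1{K-T}\le\frac\eta2 .$$
By Markov's inequality, $\langle\ell_t,P_t\rangle\le t\eta$ with probability at least $1/2$. Every action $s>t$ has $\langle\ell_s,P_t\rangle\ge t\eta$. Hence $\mathbb P(a_t\le t)\ge1/2$.

*Every such choice is costly.* If $a_t\le t$, then exactly one interval of $\mathcal C(a_t)$ contains $t$. The variable $I_t$ is independent of $(\pi,a_t)$, so it equals that interval with conditional probability $1/H$. The loss is then at least $1/H$. All losses are nonnegative, and so
$$\mathbb E\,\ell_{a_t}(y_t)\ge\frac1{2H^2}.$$

Action $T+1$ loses $T\eta=1/(4H^2)$ in every round. The regret, averaged over the construction, is therefore at least $T/(4H^2)$. Some realization of the agent and the sequence attains this bound. ∎

### A.7 Proof of Corollary 3

**Upper bounds.** Partition $[0,1]^d$ into cubes of side $r$, where $1/r$ is an integer, and put $\Lambda=\log(e/r)$. On a cube $Q$, let $\phi(y)\in\mathbb R^\kappa$ list the monomials of degree at most $k_0$, in coordinates that rescale $Q$ to $[0,1]^d$. Thus $\|\phi(y)\|^2\le\kappa$.

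By Assumption 1 and the equivalence of norms on polynomials of bounded degree, each difference of losses can be written on $Q$ as
$$\ell_a-\ell_b=\theta^\top\phi+g,\qquad\|\theta\|\lesssim1,\qquad\sup_Q|g|\lesssim r^\alpha.\tag{8}$$

Fix $u\in(0,1)$ and set $\lambda=r^{2\alpha}/u^2$. Process the rounds with outcomes in $Q$ in order, writing $\phi_t=\phi(y_t)$. Let $S$ be the set of such rounds marked so far, and put
$$\Gamma=\lambda\,\mathrm{Id}+\sum_{s\in S}\phi_s\phi_s^\top .$$
Mark round $t$ if $\phi_t^\top\Gamma^{-1}\phi_t>u^2$.

We count marked rounds by the standard determinant argument (see Abbasi-Yadkori et al., 2011). Each mark multiplies $\det\Gamma$ by more than $1+u^2$. After $m$ marks, the trace bounds the determinant by $(\lambda+m)^\kappa$. Thus $(1+u^2)^m\le(1+m/\lambda)^\kappa$. With $x=mu^2$, this implies
$$\frac x2\le\kappa\log(1+xr^{-2\alpha})\le\kappa\log(1+x)+2\kappa\alpha\log(1/r).$$
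Consequently,
$$mu^2\lesssim\Lambda.\tag{9}$$

For an unmarked round $t$, set $w_s=\phi_s^\top\Gamma^{-1}\phi_t$ for $s\in S$, and $w_s=0$ otherwise. Direct calculation gives
$$\phi_t-\sum_{s\in S}w_s\phi_s=\lambda\Gamma^{-1}\phi_t,\qquad\|w\|^2+\lambda\|\Gamma^{-1}\phi_t\|^2=\phi_t^\top\Gamma^{-1}\phi_t\le u^2 .$$
Thus $\|w\|\le u$, and the residual vector has norm at most $u\sqrt\lambda=r^\alpha$. By (9), $\|w\|_1\le u\sqrt{|S|}\lesssim\sqrt\Lambda$. Using (8), we obtain
$$\|\delta_{y_t}-[w]\|_\ell\le\varepsilon(r):=Cr^\alpha\sqrt\Lambda,$$
where $C$ does not depend on $u$ or $r$.

It follows that $\rho_t(\varepsilon(r))>u$ only in marked rounds. Summing (9) over cubes and integrating over $u$ gives
$$\sum_t\rho_t(\varepsilon(r))\le\int_0^1\min\Big\{T,\frac{C'r^{-d}\Lambda}{u^2}\Big\}\,du\lesssim\sqrt{Tr^{-d}\Lambda}.$$

For $0<\varepsilon\le2C_0$, let $\Lambda_\varepsilon=\log(e+1/\varepsilon)$ and choose
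$$1/r=\big\lceil C''(\sqrt{\Lambda_\varepsilon}/\varepsilon)^{1/\alpha}\big\rceil .$$
If $C''$ is a sufficiently large constant, then $\varepsilon(r)\le\varepsilon$ and $\Lambda\lesssim\Lambda_\varepsilon$. With $\gamma=d/(2\alpha)$, we conclude that
$$\sum_t\rho_t(\varepsilon)\lesssim\min\big\{T,\ \sqrt T\,\varepsilon^{-\gamma}\Lambda_\varepsilon^{(1+\gamma)/2}\big\}.$$

Now apply Theorem 1, noting that $B\le2C_0$.

- If $\gamma<1$, the second term is integrable at zero, and the bound is $O(\sqrt T)$.
- If $\gamma=1$, splitting the integral at $T^{-1/2}$ gives $O(\sqrt T\log^2T)$.
- If $\gamma>1$, splitting it at $T^{-\alpha/d}\log T$ gives $O(T^{1-\alpha/d}\log T)$.

**Lower bounds.** For an integer $1/r$, let $\psi_k=\psi((\cdot-z_k)/r)$, where the $z_k$ are the centers of the $r^{-d}$ grid cubes. These functions have disjoint supports.

With $r=1/2$, the class $\mathcal F$ contains $\pm c_0r^\alpha(\psi_1-\psi_2)/2$. Lemma 5 with $M=2$ gives $U_T(\mathcal F)\gtrsim\sqrt T$.

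Next take $1/r=\lceil(9TH^2)^{1/d}\rceil$, and multiply the losses in Theorem 3 by $c_0r^\alpha/2$. This does not change the best responses. The scaled losses are convex combinations of $0$, the constant $c_0$ and the functions $c_0r^\alpha\psi_k$, so they belong to $\mathcal F$. Therefore
$$U_T(\mathcal F)\gtrsim\frac{r^\alpha T}{H^2}\gtrsim\frac{T^{1-\alpha/d}}{H^{2+2\alpha/d}}.$$
When $\alpha<d/2$, the exponent of $H$ is less than $3$. ∎

### A.8 Auxiliary Lemmas

**Lemma 3.** *Let $W\in\mathbb R^n$ have independent Gamma$(3,1)$ coordinates, and let $w\in\mathbb R^n$. The laws of $W$ and $W+w$ are within total variation distance $\|w\|/2$. Moreover, every bounded measurable $\chi\ge0$ satisfies*
$$\mathbb E\chi(W)-\mathbb E\chi(W+w)\le\|w\|\,(\mathbb E\chi(W)^2)^{1/2}.$$

*Proof.* The square root of the one-dimensional density is
$$g(x)=2^{-1/2}xe^{-x/2}1\{x>0\}.$$
It is absolutely continuous on $\mathbb R$, with $\int gg'=0$ and
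$$\int(g')^2=\frac12\int_0^\infty(1-x/2)^2e^{-x}\,dx=\frac14 .$$
Let $p$ be the density of $W$, and let $q=p(\cdot-w)$. The partial derivatives of $\sqrt p$ are orthogonal in $L^2$, and each has norm $1/2$. Integrating along the shift gives $\|\sqrt p-\sqrt q\|_{L^2}\le\|w\|/2$.

By Cauchy–Schwarz, $\frac12\int|p-q|\le\|\sqrt p-\sqrt q\|_{L^2}$, which proves the first claim. For the second, use $p-q\le2\sqrt p\,|\sqrt p-\sqrt q|$, multiply by $\chi$, and apply Cauchy–Schwarz again. ∎

**Lemma 4.** *Replace $A$ by the set of actions $a(P)$ with $P$ supported on $\{y_0,\dots,y_T\}$. The regret of (1) is unchanged. For the restricted agent, $B\le\max_{0\le s,t\le T}d_\ell(y_s,y_t)$.*

*Proof.* The restricted set contains every action that is played. It also contains the best response to the empirical distribution of $y_1,\dots,y_T$, which is a best fixed action. This proves the first claim.

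For $g=\ell_{a(P)}-\ell_b$ we have $\langle g,P\rangle\le0$. Hence
$$g(y_t)\le\langle g,\delta_{y_t}-P\rangle\le\max_sd_\ell(y_s,y_t).\qquad∎$$

**Lemma 5.** *Let $M\le T$ be a positive even integer, let $c>0$, and let $z_k^\pm$, $k\le M/2$, be distinct outcomes. Suppose that for every $\sigma\in\{-1,1\}^{M/2}$, some $f_\sigma\in\mathcal F$ satisfies $f_\sigma(z_k^\pm)=\pm c\sigma_k$ for all $k$. Then $U_T(\mathcal F)\ge c\sqrt{MT}/4$. The bound holds even if the forecaster knows the agent.*

*Proof.* Take the agent with losses $f_\sigma$, and draw the outcomes independently and uniformly from the $M$ points. Her expected cumulative loss is zero. The best fixed action has cumulative loss $-c\sum_k|S_k|$, where $S_k$ is the number of occurrences of $z_k^+$ minus the number of occurrences of $z_k^-$.

With $\lambda=2T/M\ge1$, we have $\mathbb ES_k^2=\lambda$ and $\mathbb ES_k^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives
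$$\mathbb E|S_k|\ge\frac{(\mathbb ES_k^2)^{3/2}}{(\mathbb ES_k^4)^{1/2}}\ge\frac{\sqrt\lambda}2 .$$
Summing over the $M/2$ pairs proves the claim. ∎
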